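# Acquisition Games with Overtaking: Threshold Equilibria for Two Agents, Two Locks and a Common Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents control Poisson clocks to pass two locks before a deadline, at a common linear cost. On reaching the first lock, an agent learns only whether it came first. In earlier acquisition games, coming second ends an agent's chance of a reward. We allow the late agent to overtake at the second lock for a prize $r\in[0,1]$, while the early agent's prize is one. We prove that a Nash equilibrium in state-dependent time-threshold policies exists for all rates, costs, deadlines and $r$. The common cost cannot be dropped: with unequal costs there may be no threshold equilibrium. For $N$ agents and two locks, we obtain threshold equilibria under an explicit bound on the overtaking prizes. For $N$ agents and $M$ locks, we obtain pure equilibria that need not be of threshold type.

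## I. Introduction

We study the lock acquisition games of Kavitha, Maheshwari and Altman [1]. Their main theorem gives a time-threshold Nash equilibrium (NE) for two agents and two locks, under side conditions when the rates differ. Singh and Kavitha [2] obtained threshold equilibria for any number of agents and locks, with agent-dependent rewards at each lock.

In both papers, an agent that is late at the first lock can earn nothing. The winner of that lock then proceeds unopposed, and the competition reduces to one stage.

We remove this elimination rule and keep the information structure. The late agent receives $r$ if it reaches the second lock first. Thus $r=0$ gives the setting of [1], and $r=1$ gives the race in which the first agent to pass both locks wins. Our main result, Theorem 4, extends the threshold equilibrium of [1] to every $r\in[0,1]$, with no side conditions. As in [1], it concerns two agents with a common cost factor and arbitrary rates.

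We follow the approach of [1], in which the control is open loop between information updates. Two new difficulties arise. The stopping times at the second lock depend on the contact times and on each other. Also, reaching the first lock early need not be an advantage, because a later contact can reveal more about the rival. The monotonicity on which [2] rests can therefore fail, and with unequal costs threshold equilibria can fail to exist (Theorem 5). With a common cost, we show that either monotonicity holds at a suitable fixed point, or the faster agent can credibly keep the slower one out.

Multi-stage races with observed progress go back to [3], [4]. Hidden progress is studied in [5], where the largest number of successes at the deadline wins, and in [6], where firms decide whether to disclose an intermediate success. In [7] the leader and the chaser are fixed in advance. Here these roles arise during play and are learned privately.

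## II. Problem Description

Agents $i$ and $j$ search for two locks, in order, until a deadline $T$.

**Actions:** Each agent controls the rate of its own Poisson clock. After rescaling time, the *fast* agent $j$ has rates in $[0,1]$ and the *slow* agent $i$ has rates in $[0,\beta]$, where $0<\beta\le1$.

**Information structure:** An agent that contacts lock one learns whether it is first (the *leader*) or second (the *follower*). It learns nothing else about its rival while searching. In particular, it is not told when the rival finishes.

**State and strategy:** The state after the first contact consists of the role and the contact time. A strategy specifies a rate function for lock one and, for each state, a rate function for lock two, all jointly Borel. A *threshold policy* uses the maximal rate until some time and rate zero afterwards. A *threshold strategy* uses only threshold policies.

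**Rewards/Costs:** The first agent to contact lock two by time $T$ receives $1$ if it is the leader and $r\in[0,1]$ if it is the follower. Each agent pays $\nu>0$ times the integral of the rate it uses.

**Game formulation:** Each agent maximizes expected reward minus cost. We call an NE *credible* if every second-lock policy is optimal in its state, including states that are never reached. Beliefs follow Bayes' rule. If a follower at time $t$ faces a rival that had zero probability of arriving earlier, it may hold any belief on $[0,t]$ about the rival's contact time.

## III. One Lock Problem

Each stage is a search on some interval $[t,T]$, with rate $a(\cdot)\in[0,b]$, in which a contact at time $s$ is worth $g(s)$. The expected integrated rate equals the probability of contact. The payoff is therefore

$$\int_t^T a(s)\,e^{-\int_t^s a}\,(g(s)-\nu)\,ds .$$

Part (i) below is a form of the stochastic dominance argument in [2, Lemma 1].

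**Lemma 1.**

(i) Let $g$ be nonincreasing. The optimal payoff is $\int_t^T be^{-b(s-t)}(g(s)-\nu)^+ds$. It is attained by any threshold $\theta$ with $g\ge\nu$ on $[t,\theta)$ and $g\le\nu$ on $(\theta,T]$. Every optimal policy equals $b$ a.e. on $\{g>\nu\}$ and $0$ a.e. on $\{g<\nu\}$.

(ii) Let $g$ be continuous, and let a threshold $\theta$ be optimal. Then $g\ge\nu$ on $[t,\theta)$ and $g\le \nu$ on $(\theta,T]$. If $\theta>t$, the optimal payoff is at most $g(t)-\nu$.

**Proof:** (i) Let $\tau$ be the contact time. The payoff is at most $\int_0^\infty P(\tau\le T,\ g(\tau)>\nu+c)\,dc$, with equality exactly when there is no search on $\{g<\nu\}$. Each set $\{g>\nu+c\}$ is an initial interval. The probability of a contact in it is maximized by, and only by, full rate on it.

(ii) If $g(s)>\nu$ for some $s>\theta$, a short extra search near $s$ is profitable. For $s\le\theta$, let $W(s)$ be the continuation payoff of the threshold policy. Pausing on a subinterval is not profitable, so $W$ is nonincreasing. Since $W'=b(W-g+\nu)$ and $W(\theta)=0$, we get $g-\nu\ge W\ge0$. ∎

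## IV. Two Lock Problem

Assume $\nu<1$ until Theorem 4.

### A. Best response against any strategy

Fix an agent with maximal rate $b$ and any strategy of its rival. Let $f$ and $\bar F$ be the density and survival function of the rival's first contact time. Given that this contact occurred at $u$, let $L(u,s)$ and $K(u,s)$ be the probabilities that the rival has not finished by $s$, as leader and as follower respectively. For $t\le s\le T$, put

$$A(t,s)=(1-\nu)\bar F(s)+\int_t^s f(v)\big(K(v,s)-\nu\big)dv,\qquad B(t,s)=\int_0^t f(u)\big(rL(u,s)-\nu\big)du .$$

Suppose the agent contacts lock one at $t$. Its *expected prize* at $s$ is the conditional expected reward from contacting lock two at $s$. Then $A(t,s)$ is the probability of being the leader, multiplied by the leader's expected prize net of $\nu$. The function $B$ is the same quantity for the follower.

Both functions are Lipschitz, and both are nonincreasing in $s$. By Lemma 1, a first contact at $t$ is worth $G(t)=G_L(t)+G_F(t)$, where

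$$G_L(t)=\int_t^Tbe^{-b(s-t)}A(t,s)^+ds,\qquad G_F(t)=\int_t^Tbe^{-b(s-t)}B(t,s)^+ds. \tag{1}$$

A strategy is a best response exactly when its first-lock policy is optimal for $g=G$ and its second-lock policy is almost surely optimal. We write $G_i$ and $G_j$ for the functions $G$ of the two agents.

The chain rule for Lipschitz functions and Fubini's theorem give, for a.e. $t$,

$$\begin{aligned}
G_L'(t)&=b\big(G_L(t)-A(t,t)\big)-f(t)\int_t^Tbe^{-b(s-t)}1_{\{A(t,s)>0\}}\big(K(t,s)-\nu\big)ds,\\
G_F'(t)&=b\big(G_F(t)-B(t,t)^+\big)+f(t)\int_t^Tbe^{-b(s-t)}1_{\{B(t,s)>0\}}\big(rL(t,s)-\nu\big)ds.
\end{aligned}\tag{2}$$

The first term in each line is nonpositive.

### B. Thresholds for the second lock

Put $\alpha=1+\beta$, $x_0=\ln(1/\nu)$ and $d=\beta^{-1}\ln(r/\nu)$, with $d=-\infty$ if $r=0$. Let $x_1>x_0$ solve $(1+x_1)e^{-x_1}=\nu$. Define

$$\Lambda=\frac{\nu^\alpha}{\alpha},\qquad U=\int_0^{x_0}\beta e^{-\beta x}(e^{-x}-\nu)\,dx=\frac\beta\alpha-\nu+\Lambda .$$

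Call a pair of threshold strategies *consistent* if:

- the first-lock thresholds $\phi$ (slow) and $\psi$ (fast) satisfy $\phi\le\psi$;
- a fast leader searches until $T$, and a slow leader uses an optimal threshold;
- each follower stops as soon as its expected prize is at most $\nu$, or at $T$.

Where Bayes' rule does not apply, a follower in such a pair believes that the leader arrived at time $0$. Let $m(t)$ be the search duration of a fast follower that arrives at $t$.

**Lemma 2.** In a consistent pair:

(a) A slow follower searches for at most $x_0$, and a slow leader arriving at $t$ searches for at least $x_1\wedge(T-t)$. The fast agent has $A>0$, so its leader policy is optimal.

(b) Let $m(t)>0$ and $\mu=m(t)\wedge x_1$. Then $\mu\le d$. For $t\le s<t+\mu$, every fast follower arriving in $[t,s]$ has a stopping time later than $s$.

(c) If $m(t)<T-t$, then $r\le\nu e^{\beta(t+m(t))}$.

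**Proof:** (a) At time $x$ after arrival, the expected prize of a slow follower is at most $e^{-x}$. That of a slow leader is at least $(1+x)e^{-x}$, because its rival needs two contacts. The fast agent therefore faces $K\ge e^{-\beta x_0}\ge\nu$, which gives $A>0$.

(b) Let $s=t+x$ with $x<\mu$. By (a), $L(u,s)\le e^{-\beta x}$ for $u\le t$. The follower that arrived at $t$ has expected prize above $\nu$ at $s$, so $re^{-\beta x}>\nu$, that is, $x<d$.

For $u\in(t,s]$ we have $rL(u,s)\ge re^{-\beta x}>\nu$. The expected prize of a later follower is an average of these terms and of the expected prize of the follower that arrived at $t$. Hence it exceeds $\nu$.

(c) A fast follower's expected prize at time $s$ is at least $re^{-\beta s}$. ∎

Call a consistent pair *balanced* if $G_i(\phi)\le\nu$ and $G_j(\psi)\le\nu$, each with equality when the corresponding threshold is positive.

**Theorem 1 [Balanced pair].** A balanced pair exists.

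**Proof:** See Appendix A. ∎

### C. Best response at the first lock

By Lemma 1, a balanced pair is an NE if $G_i$ and $G_j$ are nonincreasing. The analysis splits according to the condition

$$\alpha^2(1-2\nu)>1-\nu^\alpha,\qquad\text{equivalently}\qquad \beta(1-\nu)+U>\alpha\nu. \tag{3}$$

**Theorem 2 [Monotonicity].** In a balanced pair, $G_j$ is nonincreasing. If $d\le x_0$ or (3) holds, then $G_i$ is nonincreasing too.

**Proof:** See Appendix A. ∎

**Theorem 3 [Silent slow agent].** Suppose that $\nu<1/2$, that $d\ge x_0$, and that (3) fails. Then there is a credible threshold NE with $\phi=0$ and $\psi=\big(T-\ln\frac{1-\nu}{1-2\nu}\big)^+$.

**Proof:** Let a fast leader search until $T$. Against a silent rival this is optimal, and $G_j(t)=(1-\nu)(1-e^{-(T-t)})$. Thus $\psi$ is optimal.

Let a fast follower arriving at $v$ believe that the slow agent also arrived at $v$. Let $\ell_\infty(v)\le T-v$ be the duration for which a slow leader's expected prize would exceed $\nu$ if followers never stopped. Set $m(v)=T-v$ if $\ell_\infty(v)<d$, and $m(v)=d$ otherwise.

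In both roles, let the slow agent stop as soon as its expected prize is at most $\nu$. Write $\ell(v)$ for its duration as leader. Every fast follower searches for at least $d$ or until $T$, so $\ell(v)\wedge d=\ell_\infty(v)\wedge d$. The fast follower's expected prize after time $x$ is $re^{-\beta(x\wedge\ell(v))}$. Hence $m(v)$ is optimal.

It remains to show $G_i\le\nu$. Since (3) fails, a slow follower's value is at most $U\le\alpha\nu-\beta(1-\nu)<\nu$.

A slow leader's value can only rise if all follower durations are cut to at most $x_0$. Its expected prize is then always at least $\nu$, so searching until $T$ is optimal. Before time $\psi$, the first event is one of the following:

- its own contact, which occurs at rate $\beta$ and is worth $1-\nu$;
- the rival's arrival, which occurs at rate $1$ and leaves a search worth at most $U$.

Such an event is worth at most $(\beta(1-\nu)+U)/\alpha\le\nu$ on average. If none occurs before $\psi$, the remaining search is worth at most $(1-\nu)(1-e^{-(T-\psi)})\le\nu$. ∎

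### D. Nash Equilibrium

**Theorem 4 [Nash Equilibrium].** For every $\beta\in(0,1]$, $\nu>0$, $T>0$ and $r\in[0,1]$, the two-agent, two-lock game has a credible NE in threshold strategies, with $\phi\le\psi$.

**Proof:** If $\nu\ge1$, nobody searches in any state. If $1/2\le\nu<1$, then $G_i,G_j<1-\nu\le\nu$. A balanced pair then has $\phi=\psi=0$ and is a credible NE.

Let $\nu<1/2$. If $d\le x_0$ or (3) holds, a balanced pair is a credible NE by Theorem 2 and Lemmas 1 and 2(a). Otherwise Theorem 3 applies. ∎

**Remarks:**

a) For $r\le\nu$ the followers in this equilibrium are silent, so it is also an NE of the game in [1].

b) Suppose $\psi>0$. A slow follower arriving at $t>0$ stops at the point of $[t,T]$ nearest to
$$\ln\frac r\nu+\ln\frac{t\wedge\psi}{1-e^{-(t\wedge\psi)}} .$$
This depends on $t$, whereas one threshold per lock suffices in [2, Theorem 2].

c) The equilibrium need not be unique. Take $\beta=r=1$, $4-\sqrt{13}\le\nu<1/2$ and $T$ large. Theorem 3 then applies with either agent as the silent one.

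## V. Extensions and Future Work

The results of this section are proved in Appendix B. The first shows that Theorem 4 does not extend to agent-dependent costs.

**Theorem 5 [Unequal costs].** Let $r=3/4$, $T=\beta^{-2}$, $\nu^i=3\beta/2$ and $\nu^j=1/2-\beta/40$. For all sufficiently small $\beta$, there is no NE in which both first-lock policies are threshold policies.

Pure equilibria still exist in a much larger class of games. Consider $N$ agents and $M$ ordered locks. At lock $k$, agent $n$ has maximal rate $\beta_k^n$ and linear cost factor $\nu_k^n$. At each contact it receives a flag telling it whether it was first at that lock, and a reward that is an arbitrary function of its flags so far. Its rates may depend on its past flags and contact times.

**Theorem 6 [$N$ agents, $M$ locks].** Every such game with a finite deadline has an NE in pure strategies.

With two locks, the threshold structure survives unequal costs when the overtaking prizes are moderate.

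**Theorem 7 [$N$ agents, two locks].** Let agent $n$ have maximal rate $\beta^n>0$, cost factor $\nu^n\in(0,1)$, and a reward $c^n\ge0$ for being first at lock one. For being first at lock two, it receives $1$ as leader and $r^n\in[0,1]$ otherwise. Put $d^n=\ln^+(r^n/\nu^n)/\min_{l\ne n}\beta^l$. If

$$\sum_{l\ne n}\beta^ld^l\le\ln(1/\nu^n)\quad\text{for every }n,$$

then there is an NE in threshold strategies.

For identical agents the condition reads $r\le\nu^{(N-2)/(N-1)}$, while followers are silent for $r\le\nu$. We do not know whether it can be removed for $N\ge3$ agents with a common cost.

## Conclusions

For two agents with a common cost, the two-lock threshold equilibrium does not depend on eliminating the late agent. It exists for every overtaking prize in $[0,1]$. With unequal costs, an agent may prefer to postpone its search in order to obtain a more informative flag. Threshold equilibria can then disappear, although pure equilibria remain.

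## Appendix A: Two Lock Proofs

We use the Fan–Glicksberg theorem [8]. A correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point, provided it has a closed graph and nonempty convex values.

### Proof of Theorem 1

**Relaxed fixed point.** Consider tuples $(\phi,\psi,X,Y)$ with $0\le\phi\le\psi\le T$. Here $X$ on $[0,1]\times[0,T]$ and $Y$ on $[0,T]^2$ are $[0,1]$-valued functions, with the weak $L^2$ topology. These tuples form a compact convex metrizable set. The slow leader arriving at $\phi\xi$ and the fast follower arriving at $v$ are assigned the survival functions

$$L(\phi\xi,s)=1-\int_{\phi\xi}^s\beta e^{-\beta(s'-\phi\xi)}X(\xi,s')\,ds',\qquad K(v,s)=1-\int_v^se^{-(s'-v)}Y(v,s')\,ds' .$$

A threshold $\theta$ corresponds to the indicator of $\{s'<\theta\}$. The fast leader searches until $T$.

For $u\le\psi$, the slow agent has

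$$A(u,s)=(1-\nu)e^{-u}-\iint_{u<v<\psi,\ v<s'<s}e^{-s'}Y(v,s')\,dv\,ds'. \tag{4}$$

The fast agent has $B=\beta\phi\,C$, where

$$C(v,s)=\int_0^11_{\{\phi\xi<v\}}\Big[(r-\nu)e^{-\beta\phi\xi}-r\int_{\phi\xi<s'<s}\beta e^{-\beta s'}X(\xi,s')\,ds'\Big]d\xi .$$

For $0<v\le s$, $C(v,s)$ has the sign of the follower's expected prize minus $\nu$. By our convention on beliefs, this also holds when $\phi=0$.

Map a tuple to the set of all $(\phi',\psi',X',Y')$ such that:

- $\psi'$ is the projection of $\psi+G_j(\psi)-\nu$ onto $[0,T]$;
- $\phi'$ is the projection of $\phi+G_i(\phi)-\nu$ onto $[0,\psi']$;
- $\iint X'(\xi,s)A(\phi\xi,s)=\iint A(\phi\xi,s)^+$ and $\iint Y'C=\iint C^+$.

The values are nonempty and convex. Along a convergent sequence of tuples, $A(\phi\xi,s)$ and $C(v,s)$ converge boundedly and pointwise for $v>0$. By (1), $G_i(\phi)$ and $G_j(\psi)$ also converge. So the graph is closed and a fixed point exists. At it, almost everywhere, $X=1$ where $A>0$ and $X=0$ where $A<0$. The same relation holds between $Y$ and $C$.

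**Passing to thresholds.** If $\phi=0$, first replace $X$ by its average over $\xi$, which changes nothing above. Put $Y^\circ=1_{\{C>0\}}$ and $X^\circ=1_{\{s<\theta(\xi)\}}$, where

$$\int_{\phi\xi}^{\theta(\xi)}e^{-\beta s}ds=\int_{\phi\xi}^Te^{-\beta s}X(\xi,s)\,ds .$$

Mark the resulting functions with $\circ$. For a.e. $\xi$, the threshold $\theta(\xi)$ lies in the interval where $A(\phi\xi,\cdot)=0$, or equals $T$ if that interval is empty. Also $L^\circ\le L$, with equality outside the interior of that interval. Thus $C^\circ\le C$. Since $Y^\circ\le Y$, we have $A^\circ\ge A$.

Suppose $A(u,s)>0$ with $u\le\phi$. Leaders arriving near $u$ have $X=1$ up to time $s$. Hence $C(v,\cdot)$ is strictly decreasing on $(v,s)$ for each $v\in(u,s)$, unless $r=0$, in which case $C<0$. In either case $Y=Y^\circ$ a.e. on the region in (4), and $A^\circ(u,s)=A(u,s)$. By continuity and monotonicity, $A^\circ(u,\cdot)^+=A(u,\cdot)^+$, and $A^\circ(u,\cdot)$ vanishes wherever $A(u,\cdot)$ does. So $\theta(\xi)$ is optimal against $Y^\circ$.

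Suppose $C(v,s)>0$ with $0<v\le\psi\wedge s$. Then $Y=1$ a.e. near $(v,s)$. For every $u<v$, the function $A(u,\cdot)$ is therefore strictly decreasing just before $s$. This gives $L^\circ(u,s)=L(u,s)$ for almost all leaders arriving before $v$, so $C^\circ(v,s)=C(v,s)$. Hence $(C^\circ)^+=C^+$ on $\{0<v\le\psi\wedge s\}$.

Use $X^\circ$ for leaders arriving by $\phi$, and $Y^\circ$ for followers arriving in $(0,\psi]$. In all remaining states, including the exceptional null set, stop as soon as the expected prize is at most $\nu$. These choices do not affect $A^\circ$ or $C^\circ$. We obtain a consistent pair with the same values of $G_i(\phi)$ and $G_j(\psi)$.

**Balance.** Since $G_j(T)=0$, the fixed point has $\psi<T$. Thus $G_j(\psi)\le\nu$, with equality if $\psi>0$. Also $G_i(\phi)\ge\nu$ if $\phi>0$, and $G_i(\phi)\le\nu$ if $\phi<\psi$. It remains to show $G_i(\psi)\le G_j(\psi)$ when $\phi=\psi$.

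Let the slow agent arrive at $\psi$, and let $p$ be its duration as follower. According as its rival has made $0$, $1$ or $2$ contacts by then, its payoffs are

$$(1-\nu)(1-e^{-\beta(T-\psi)})\ \ge\ \int_0^p\beta e^{-\beta x}(re^{-x}-\nu)\,dx\ \ge\ -\nu(1-e^{-\beta p}).$$

A fast agent arriving at $\psi$ can copy these policies and get at least as much in each case. Its rival's number of contacts is stochastically smaller. Hence $G_j(\psi)\ge G_i(\psi)$. ∎

### Proof of Theorem 2

**The fast agent.** By Lemma 2(a), it faces $K(t,s)\ge\max\{L(t,s),\nu\}$ and has $A>0$. Then (2) gives $G_j'\le0$ a.e.

**The slow agent.** For $t>\psi$ we have $f(t)=0$, so $G_i'\le0$ a.e. there. Fix $t\in(0,\psi)$ at which (2) holds, and write

$$w=\psi-t,\quad\delta=T-\psi,\quad m=m(t),\quad\mu=m\wedge x_1,\quad\rho(x)=\nu+e^tA(t,t+x).$$

Thus $\rho$ is the slow leader's expected prize. Let $\ell$ be the first $x$ with $\rho(x)\le\nu$, or $T-t=w+\delta$ if there is none. Then $\ell\ge x_1\wedge(T-t)\ge\mu$. By (4) and Lemma 2(b),

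$$-\rho'(x)=(x\wedge w)e^{-x}\qquad\text{for }x<\mu. \tag{5}$$

Define $S$ as follows, where the second form comes from integration by parts:

$$S=\beta(1-\nu)-\beta\int_0^\ell\beta e^{-\beta x}(\rho-\nu)\,dx=\beta\int_0^\ell e^{-\beta x}(-\rho')\,dx+\beta e^{-\beta\ell}(\rho(\ell)-\nu). \tag{6}$$

The slow agent has $B(t,s)=rte^{-s}-\nu(1-e^{-t})$. Let $p$ be its duration as follower. Integration by parts bounds the first term of $G_F'$ above by $-\int_0^p\beta e^{-\beta x}rte^{-t-x}dx$. Hence

$$e^tG_F'(t)\le E:=\int_0^{T-t}\beta e^{-\beta x}\big(r(1-t)e^{-x}-\nu\big)^+dx\le U,$$

$$-e^tG_i'(t)\ge S+\int_0^\ell\beta e^{-\beta x}\big(e^{-(x\wedge m)}-\nu\big)dx-E .$$

If $m\le x_0$, then $e^{-(x\wedge m)}-\nu\ge(e^{-x}-\nu)^+$. The last integral is then at least $E$, and we are done.

So assume $m>x_0$. Then $d\ge\mu>x_0$, and (3) holds by hypothesis. We must prove

$$S-Z+U-E\ge0,\qquad\text{where } Z=\int_{x_0}^\ell\beta e^{-\beta x}\big(\nu-e^{-(x\wedge m)}\big)dx. \tag{7}$$

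**Two preliminary bounds.** Put $\kappa=\nu/(1-\nu)$, $\nu_0=\alpha/(\alpha+3)$ and $\gamma(\alpha)=\nu_0^\alpha=(1+3/\alpha)^{-\alpha}$. The expression $\alpha^2(1-2\nu)+\nu^\alpha$ decreases in $\nu$. At $\nu_0$ it equals $h(\alpha)+\gamma(\alpha)$, where $h(\alpha)=\alpha^2(3-\alpha)/(3+\alpha)$.

The function $\gamma$ decreases. On $[1,2]$, the function $h$ increases up to its maximum at $(\sqrt{45}-3)/2$. This gives the following upper bounds.

| Range of $\alpha$ | $h$ | $\gamma$ |
|---|---|---|
| $[1,1.5]$ | $0.75$ | $0.25$ |
| $[1.5,1.6]$ | $0.78$ | $0.193$ |
| $[1.6,2]$ | $0.812$ | $0.185$ |

So $h+\gamma\le1$, and (3) forces

$$\nu<\nu_0,\qquad\kappa<\alpha/3,\qquad\nu^\alpha<\gamma(\alpha). \tag{8}$$

Next, $\nu\ge G_j(\psi)\ge(1-\nu)e^{-\beta\phi}(1-e^{-\delta})$, because $\phi\le\psi$. Therefore

$$1-e^{-\delta}\le\kappa e^{\beta\phi}. \tag{9}$$

**Case 1: $\beta\ge1/2$.** Here (8) gives $\nu<2/5$, $x_1>2$ and $\nu^\alpha<\gamma(\alpha)<1/5$. Put $\varepsilon=(2-\beta)/3\le1/2$ and $y=e^{-\beta\ell}$. By (9), $y\ge e^{-\beta\psi}e^{-\delta}\ge e^{-\beta\psi}-\kappa$. Thus

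$$y+\beta t+\beta w\ge1-\kappa>\varepsilon .$$

So (7) follows from the two estimates

$$U-E\ge\Lambda\min\{1,\beta t/\varepsilon\},\qquad S-Z\ge\Lambda\big(\min\{1,\beta w/\varepsilon\}+y/\varepsilon-1\big). \tag{10}$$

*First estimate.* The map $c\mapsto\int_0^{x_0}\beta e^{-\beta x}(ce^{-x}-\nu)^+dx$ is convex, vanishes for $c\le\nu$, and equals $U$ at $c=1$. Hence $U-E\ge U\min\{1,t/(1-\nu)\}$.

Since $\beta-\alpha\nu\ge(2\beta-1)/(4+\beta)\ge0$, we have $U/\Lambda\ge1+5(\beta-\alpha\nu)\ge1$. It remains to check that

$$1+5(\beta-\alpha\nu)\ge\beta(1-\nu)/\varepsilon .$$

The left side minus the right side decreases in $\nu$. At $\nu_0$ the inequality reads $11\beta-1\ge9\beta/(2-\beta)$, which holds on $[1/2,1]$.

*Second estimate.* Put $w_0=\varepsilon/\beta\le1$, $w'=w\wedge w_0$, and

$$J(x)=\int_0^xe^{-s}\big[\beta(s\wedge w')1_{\{s<x_1\}}-1_{\{s>x_0\}}\big]ds .$$

For $x<\ell$ we have $\beta(1-\rho(x))-(\nu-e^{-(x\wedge m)})^+\ge J(x)$. To see this, compare derivatives. Before $m$, use (5). After $m$, the left side is nondecreasing and $J$ decreases, since $\beta w'\le1/2$. The first form of (6) now gives

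$$S-Z\ge\int_0^\infty\beta e^{-\beta x}J\,dx+\int_\ell^\infty\beta e^{-\beta x}\big(\beta(1-\nu)-J\big)dx. \tag{11}$$

The first integral equals $Q(w')-\Lambda$, where $Q(u)=\beta\int_0^{x_1}e^{-\alpha s}(s\wedge u)\,ds$ is concave and $Q(0)=0$. Using $x_1>2$ and $(1-e^{-z})/z\ge(1+2z/3)^{-1}$ on $(0,2]$, we get

$$\alpha Q(w_0)\ge\varepsilon\Big(\frac{1-e^{-\alpha w_0}}{\alpha w_0}-e^{-2\alpha}\Big)\ge\Big(\frac3{2-\beta}+\frac{2\alpha}{3\beta}\Big)^{-1}-\frac{e^{-3}}2\ge\frac3{13}-\frac{e^{-3}}2>\frac15 .$$

The third inequality holds because the inverted expression is convex in $\beta$, with endpoint values $4$ and $13/3$. Thus $Q(w_0)\ge\Lambda$, and $Q(w')\ge\Lambda\min\{1,\beta w/\varepsilon\}$.

For $x\ge x_0$ we have $J(x)\le\beta(1-\nu-\nu x_0)-(\nu-e^{-x})/2$. Since $e^{-\ell}\le\nu$ and $\alpha x_0>\ln5$, the second integral in (11) is at least

$$y\Big(\beta\nu x_0+\frac\nu{2\alpha}\Big)\ge\frac{y\nu}\alpha\,(1.6\beta+0.5).$$

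On the other hand,

$$\frac{\nu^\beta}\varepsilon\le\frac1{5\nu_0\varepsilon}=\frac35\Big(\frac1\alpha+\frac2{3-\alpha}\Big)\le1.6\beta+0.5 .$$

The last step follows from convexity and the endpoint checks $1.2\le1.3$ and $1.5\le2.1$. So the second integral is at least $y\Lambda/\varepsilon$, which proves (10).

**Case 2: $\beta<1/2$ and $w\ge\mu$.** If $\ell=\mu$, then $S\ge Z$ by (5) and (6), because $xe^{-x}\ge\nu-e^{-x}$ on $[0,x_1]$. This gives (7).

Otherwise $\mu<T-t$ and $\rho(\mu)=(1+\mu)e^{-\mu}>\nu$. Hence $\mu<x_1$ and $m=\mu$. With $z=\beta\mu$,

$$S-Z\ge R:=\beta\int_0^\mu xe^{-\alpha x}dx-\int_{x_0}^\mu e^{-\alpha x}dx=\frac{\beta-(\alpha z-1)e^{-\alpha\mu}}{\alpha^2}-\Lambda .$$

*Suppose $z\le1$.* Then $(\alpha z-1)e^{-\alpha\mu}\le\nu(\alpha z-1)^+e^{-z}\le\nu\beta/e$. Condition (3) gives $1-\alpha^{-2}>2\nu-\nu\alpha^{-2}$. Therefore

$$U+R=1-\alpha^{-2}-\nu-\frac{(\alpha z-1)e^{-\alpha\mu}}{\alpha^2}>\nu\beta\,\frac{2+\beta-1/e}{\alpha^2}>0.9\,\nu\beta .$$

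By Lemma 2(c), $r(1-t)^+\le\nu e^z(1-t)^+e^{\beta t}\le\nu e$. Hence $E\le\nu\beta\int_0^1(e^{1-x}-1)\,dx=(e-2)\nu\beta$, and (7) follows.

*Suppose $z>1$.* The function $(\alpha z-1)e^{-\alpha z/\beta}$ decreases for $z\ge1$, so it is at most $\beta e^{-3}<0.05\beta$. Thus $R\ge0$ provided $\nu^\alpha\le0.95\,\beta/\alpha$.

- If $\beta\ge1/3$, this holds because $\nu^\alpha<\gamma(4/3)<0.21$ and $\beta/\alpha\ge1/4$.
- If $\beta<1/3$, put $q=\alpha/\beta>4$. From $x_1>\mu>1/\beta$ we get $\nu<qe^{1-q}\le16e^{-3}/q<0.8\,\beta/\alpha$.

Since $U\ge E$, (7) follows.

**Case 3: $\beta<1/2$ and $w<\mu$.** We show $S\ge Z$. By (8), $\kappa<1/2$ and $x_0>\ln3$.

We first bound $\delta$. The slow agent has $B(\phi,\phi+x)\le\phi e^{-\phi}(e^{-x}-\nu)\le(1-\nu)\phi e^{-\phi-x}$. If $\phi>0$, balance gives

$$\nu=G_i(\phi)\le(1-\nu)e^{-\phi}(1+\beta\phi/\alpha)\le(1-\nu)e^{-\phi/\alpha}.$$

So $e^\phi\le\kappa^{-\alpha}$, which is also true for $\phi=0$. By (8) and (9), $1-e^{-\delta}\le(\alpha/3)^{1-\alpha\beta}$. This bound increases with $\beta$. It gives $\delta<1.84$ throughout this case, and $\delta<1.02$ if $\beta\le1/3$.

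The two integrals below increase in $\delta$ and decrease in $\beta$. Evaluating them at $(\beta,\delta)=(0,1.02)$ and $(1/3,1.84)$ yields

$$I_1:=\int_0^\delta e^{-\beta x}dx\le1.4,\qquad I_2:=\int_0^\delta e^{-\beta x}(1-e^{-x})\,dx\le0.9 .$$

*Suppose $w\le x_0$.* Then $\ell\le x_0+2$, and (6) gives $S\ge\beta(1-\nu)e^{-\beta(x_0+2)}$. Hence

$$\frac ZS\le\kappa\int_0^2e^{(2-x)/2}(1-e^{-x})\,dx<1.72\,\kappa<1 .$$

*Suppose $w>x_0$.* The function $xe^{-x}-(\nu-e^{-x})^+$ is nonnegative on $[0,w]$, since $w<x_1$. Let $P$ be its integral over $[0,w]$. From (5), (6) and $\ell\le w+\delta$,

$$\frac{e^{\beta w}}\beta(S-Z)\ge P-I_1(\nu-e^{-w})-I_2e^{-w}\ge P-1.4\nu+0.5e^{-w}.$$

Now

$$P=\nu(e^{x_0}-1-x_0)+\int_{x_0}^we^{-x}(1+x-\nu e^x)\,dx .$$

The first term is at least $(2-\ln3)\nu>0.9\nu$. The function $1+x-\nu e^x$ is concave, exceeds $1$ at $x_0$, and is nonnegative at $w$. So it is at least $(w-x)/(w-x_0)$ on $[x_0,w]$. By Chebyshev's integral inequality for two decreasing functions, the second term is at least $(\nu-e^{-w})/2$. Thus $P\ge1.4\nu-0.5e^{-w}$, and $S\ge Z$.

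This proves (7) in all cases. Since $G_i$ is Lipschitz, it is nonincreasing. ∎

## Appendix B: Proofs of the Extensions

### Proof of Theorem 5

Suppose an NE has first-lock thresholds $\phi$ and $\psi$, in either order. All estimates below are for $\beta\to0$, uniformly over such equilibria.

A slow leader's expected prize is always at least $(1+x)e^{-x}$. Hence $G_i(t)\ge(2+o(1))\beta e^{-t}$ for bounded $t$. Since $2e^{-1/4}>3/2$, Lemma 1(ii) gives $\phi\ge1/4$.

The slow agent finishes by time $s$ with probability at most $\beta^2s^2/2$. Consider the fast agent at $t\le1/4$. Ignoring this risk bounds $G_j(t)$ above, and searching until $T$ in both roles bounds it below. Together these give

$$G_j(t)-\nu^j=1-2\nu^j-(1-r)(1-e^{-\beta t})+O(\beta^2)=\beta\Big(\frac1{20}-\frac t4\Big)+O(\beta^2).$$

By Lemma 1(ii), $\psi\to1/5$.

For $s\le0.4/\beta$, a fast follower's expected prize is at least $\frac34e^{-\beta s}>\nu^j$. By Lemma 1(i), almost every follower arriving before $\psi$ searches at full rate until at least $0.4/\beta$. A slow leader arriving at time $0$ therefore has expected prize at most

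$$e^{-\psi}+\int_0^\psi e^{-v}e^{-(s-v)^+}dv+o(\beta)$$

at time $s$. Integrating,

$$G_i(0)\le e^{-\psi}-\nu^i+\beta(1+\psi)(1-e^{-\psi})+o(\beta)=e^{-\psi}(1-\nu^i)-\beta\big(\tfrac12-\psi\big)(1-e^{-\psi})+o(\beta).$$

By Lemma 1(ii), the slow agent's equilibrium payoff is at most $G_i(0)-\nu^i$.

Now let it search for lock one only on $[\psi,T/2]$, continue until $T$ as leader, and stop as follower. This earns $e^{-\psi}(1-\nu^i)-\nu^i-o(\beta)$, which is strictly more. This is a contradiction. ∎

### Proof of Theorem 6

We combine realization plans [9] with a weak continuity argument in the spirit of [10]. Fix an agent and drop its index. For contact times $0=t_0<t_1<\dots<t_k$ and given flags at the first $k-1$ locks, define

$$p_0=1,\qquad p_k=p_{k-1}\,a_k(t_k)\exp\Big(-\int_{t_{k-1}}^{t_k}a_k\Big),$$

where $a_k$ is the rate function used after that history. These functions satisfy the linear constraints

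$$0\le p_k(t_1,\dots,t_k)\le\beta_k\Big[p_{k-1}-\int_{t_{k-1}}^{t_k}p_k(t_1,\dots,t_{k-1},s)\,ds\Big].$$

Conversely, every solution comes from a pure strategy: take $a_k$ to be $p_k$ divided by the bracket, with $0/0=0$. The solutions form a bounded, closed and convex set in a finite product of $L^2$ spaces. This set is weakly compact.

Put $q_k=p_k-\int_{t_k}^Tp_{k+1}\,dt_{k+1}$, with $p_{M+1}=0$. The joint density that each agent $n$ makes exactly $k_n$ contacts, at given times, is $\prod_nq^n_{k_n}$, evaluated at the flags that those times determine. The expected cost at lock $k$ is $\nu_k^n$ times the probability of contacting it. Each payoff is therefore a finite sum of integrals $\int H\prod_nq^n_{k_n}$, with $H$ bounded and independent of the strategies.

The factors depend on disjoint sets of variables. Tensor products of weakly convergent sequences in Hilbert spaces converge weakly. So the payoffs are jointly weakly continuous, and each is affine in the agent's own plan. The Fan–Glicksberg theorem, applied to the best response correspondence, gives an NE. ∎

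### Proof of Theorem 7

Restrict the game so that leaders search at full rate until $T$, and follower $n$ stops within $d^n$ of its arrival. These are closed linear constraints on plans. By the previous proof, the restricted game has an NE. Fix an agent $n$ in this NE.

**Second lock.** Suppose $n$ is the leader. Whatever the rivals' first contact times, its expected prize is at least $\exp(-\sum_{l\ne n}\beta^ld^l)\ge\nu^n$. Searching until $T$ is therefore optimal.

Suppose $n$ is a follower. Its expected prize after time $x$ is at most $r^n\exp(-x\min_{l\ne n}\beta^l)$, and is strictly decreasing unless $r^n=0$. By Lemma 1(i), its only optimal policy is a threshold with duration at most $d^n$.

The restrictions thus cost nothing, and the profile is an NE of the full game. Its follower policies are thresholds outside a set of states of probability zero.

**First lock.** Compare arrivals of $n$ at times $t<t'$, conditionally on the rivals' first contact times. After the earlier arrival, let $n$ search until $T$ as leader. As follower, let it use the duration that is optimal at $t'$.

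- If the first rival contact is before $t$ or after $t'$, all roles agree in the two scenarios. The expected prize at time $x$ after arrival is then no smaller in the earlier one.
- If it is in $(t,t')$, that rival is a follower in the earlier scenario and a full-rate leader in the later one. The other rivals are followers in both. The expected prize at time $x$ after arrival is again no smaller in the earlier scenario.

Any extra search time in the earlier scenario is spent as leader, with expected prize at least $\nu^n$. The first-lock reward is also no smaller. With positive probability no rival reaches lock one, and the earlier arrival is then strictly better. So the value of a first contact is strictly decreasing in time. By Lemma 1(i), the first-lock policy is a threshold.

Finally, in the exceptional follower states, prescribe full rate for duration $d^n$ or until $T$. This leaves equilibrium payoffs unchanged and can only lower the payoff of a deviating rival. ∎
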